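# On Hölder Projections and Superreflexivity in Banach Spaces: the Critical Exponent 2/3

Claude

*Autonomous unpublished manuscript*

In a reflexive Banach space, Bregman projections with respect to suitable totally convex functions are continuous retractions onto closed convex sets. We ask how regular a retraction can be when it may be produced in any way. We prove that a Banach space is superreflexive if each of its bounded closed convex subsets is a Hölder retract with some exponent greater than 2/3. This number cannot be lowered. There is a separable reflexive space, not superreflexive, in which every bounded closed convex set is an α-Hölder retract for all α < 2/3. The example reaches the exponent 2/3 up to a logarithmic factor; the endpoint itself is left undecided.

*Keywords:* Bregman projection, Hölder retraction, superreflexivity, total convexity, harmonic extension, truncated variation

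## 1. Introduction

Let $X$ be a real Banach space with closed unit ball $B_X$, and let $K\subseteq X$ be closed and convex. Convex sets are always assumed nonempty. A *retraction* onto $K$ is a mapping $r:X\to K$ which fixes the points of $K$. Given $\alpha\in(0,1]$, we call $K$ an *$\alpha$-Hölder retract* if some retraction and some constant $C$ satisfy
$$\|r(x)-r(y)\|\le C\|x-y\|^\alpha \tag{1}$$
for all $x,y$.

The retractions used in optimization are mostly metric or Bregman projections. For a Gâteaux differentiable convex function $g:X\to\mathbb R$, put
$$D_g(y,x)=g(y)-g(x)-\langle g'(x),y-x\rangle,\qquad \Pi^g_K(x)=\operatorname{argmin}_{y\in K}D_g(y,x).$$
The function $g$ is *totally convex* if $\nu_g(x,t)=\inf\{D_g(y,x):\|y-x\|=t\}$ is positive for all $x$ and all $t>0$ (see [7]). With a view to computational errors, Resmerita [21, Proposition 4.3] proved that $\Pi_K^g$ is continuous when $X$ is reflexive and $g$ is totally convex, Fréchet differentiable and subject to a boundedness condition. Estimating the effect of an error requires a rate such as (1). We therefore ask which rates a space can support.

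The two ends of the scale are classical. Lipschitz retractions onto all closed convex sets exist only in spaces isomorphic to Hilbert spaces, by theorems of Lindenstrauss [12] and Lindenstrauss and Tzafriri [13]. Compact convex sets suffice for this conclusion (see [9]). In a uniformly convex space, metric projections are uniformly continuous on bounded sets (see [4], [5]), and Pisier's renorming [19] gives some Hölder exponent in every superreflexive space. More recently, Medina [15] found, in each separable space and for each $\alpha<1$, a generating compact convex set which is an $\alpha$-Hölder retract. Medina and Quilis [16] showed that local uniform convexity does not make metric projections uniformly continuous. To our knowledge, it was not known whether Hölder retractions of some exponent below 1, onto all bounded closed convex sets, force superreflexivity.

We show that they do, and we determine the critical exponent. Every non-superreflexive space contains a bounded closed convex set which is not an $\alpha$-Hölder retract for any $\alpha>2/3$ (Theorem 3.3). On the other hand, a certain reflexive non-superreflexive space has retractions onto all closed convex subsets of its unit ball with a common modulus of order $(t\log(1/t))^{2/3}$ (Theorem 5.6). Bregman projections with respect to a finite, continuous, differentiable, totally convex function have no common modulus there (Proposition 2.1).

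Several earlier ideas enter the proofs. The first theorem uses the sequences of Brunel and Sucheston [6], brought into metric geometry in [18], and the mod 2 homology covers of [2]. It also uses random homeomorphisms of the line with a symmetric law (cf. [8]). The norm in the second theorem is a version of one studied by Pisier and Xu [20]. The passage from reversible Markov chains to extensions of mappings follows Ball [3]. His theorem relies on Markov type, and nontrivial Markov type implies superreflexivity according to the preprint [17]. We replace it by an inequality for monotone functions (Lemma 4.2). We lift that inequality to families of functions in the spirit of the treatment of Wasserstein spaces in [1].

## 2. Bregman projections and arbitrary retractions

We use two criteria of James [10]. A space fails to be superreflexive exactly when, for some $\varepsilon>0$, its unit ball contains $\varepsilon$-separated dyadic trees of every finite height. Equivalently, there are arbitrarily long, uniformly bounded finite sequences $(x_i)$ and $(x_l^*)$ with $x_l^*(x_i)=1$ for $l\le i$ and $x_l^*(x_i)=0$ for $l>i$.

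**Proposition 2.1.** *Let $X$ be reflexive and let $g:X\to\mathbb R$ be continuous, Gâteaux differentiable and totally convex. If the mappings $\Pi_K^g$, where $K$ runs over the segments in $B_X$, are equicontinuous at $0$, then $X$ is superreflexive.*

**Proof.** Put $h=D_g(\cdot,0)$ and fix $\varepsilon>0$. Choose $t>0$ so that $\|\Pi^g_K(x)-\Pi^g_K(0)\|\le\varepsilon$ for all these segments whenever $\|x\|\le t$. Let $\delta=\nu_g(0,t)/(2t)$. By convexity, $h(y)\ge2\delta\|y\|$ for $\|y\|\ge t$.

If $\psi\in X^*$ has norm $\delta$, then $h-\psi$ attains its minimum at some $x$ with $\|x\|\le t$, and it differs from $D_g(\cdot,x)$ by a constant. Writing $z=\Pi_K^g(0)$, we get $h(y)-\psi(y)\ge h(z)-\psi(z)-\delta\varepsilon$ on $K$. Hence
$$h(y)\ge h(z)+\delta(\|y-z\|-\varepsilon),\qquad y\in K.$$
Suppose $K$ has length at least $6\varepsilon$, and let $y$ be an endpoint farthest from $z$. The value of $h$ at the midpoint is then at most $(h(z)+h(y))/2\le h(y)-\delta\varepsilon$. Since $h$ is bounded on some ball about $0$, the $6\varepsilon$-separated trees in that ball have bounded height. □

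For arbitrary retractions we need another tool. Say that $X$ has *property $R(C,\alpha)$* if, for every finite dimensional subspace $F$ and every polytope $K$ with $0\in K\subseteq B_F$, there is a retraction of $B_F$ onto $K$ satisfying (1). In a graph, $B(v,k)$ denotes the closed ball for the path metric.

**Lemma 2.2.** *Let $X$ be infinite dimensional with property $R(C,\alpha)$, and let $0<\tau<1$. There is a constant $C'$ such that, for every finite graph $G$, every $p:G\to B_X$ and every integer $k\ge1$, one can choose*
$$u(v)\in(1-\tau)\operatorname{conv}p(B(v,k))+\tau\operatorname{conv}(p(G)\cup\{0\}) \tag{2}$$
*with $\|u(v)-u(v')\|\le C'k^{-\alpha/2}$ for adjacent $v,v'$.*

**Proof.** We may assume that $G$ is connected. Fix a vertex $v_0$. Let $\mathcal E_v$ consist of the sets of edges whose vertices of odd degree form $\{v\}\triangle\{v_0\}$. If $e$ joins $v$ to $v'$, then $A\mapsto A\triangle\{e\}$ is a bijection of $\mathcal E_v$ onto $\mathcal E_{v'}$. For arbitrary $A\in\mathcal E_v$ and $A'\in\mathcal E_{v'}$, the set $A\triangle A'$ contains a path from $v$ to $v'$.

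Take unit vectors $\xi_0,\xi_1\in\mathbb R^2$ with inner product $\exp(-1/k)$. The unit vectors $b(A)=\bigotimes_e\xi_{1_A(e)}$ lie in a Euclidean space $H$ and satisfy
$$\langle b(A),b(A')\rangle=\exp(-|A\triangle A'|/k).$$
Apply Dvoretzky's theorem in a suitable subspace of finite codimension. It gives a linear $T:H\to X$ such that $\|h\|\le\|Th\|\le2\|h\|$ and $\|y\|\le2\|y+Th\|$ for $y\in\operatorname{span}p(G)$. It follows that $\|h\|\le3\|y+Th\|$.

Choose $\kappa\in(0,1)$ with $18C\kappa^\alpha\le\tau$. Let $K$ be the convex hull of $0$ and the points $(Tb(A)+\kappa p(v))/3$, where $v\in G$ and $A\in\mathcal E_v$. Let $r$ be the retraction supplied for $F=TH+\operatorname{span}p(G)$. Write
$$3r(Tb(A)/3)=Th_A+\kappa y_A .$$
Here $(h_A,y_A)$ is a convex combination of $(0,0)$ and the pairs $(b(A'),p(v'))$.

For $A\in\mathcal E_v$, comparison with the fixed point $(Tb(A)+\kappa p(v))/3$ gives $\|h_A-b(A)\|\le9C\kappa^\alpha$. Now take the inner product with $b(A)$. It shows that $(0,0)$ and the pairs with $v'\notin B(v,k)$ have total weight at most $\tau$. Thus $y_A$ belongs to the set in (2). Moreover, $\|b(A)-b(A\triangle\{e\})\|^2\le2/k$, so
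$$\|y_A-y_{A\triangle\{e\}}\|\le6C\kappa^{-1}k^{-\alpha/2}.$$
Define $u(v)$ as the average of $y_A$ over $\mathcal E_v$. □

## 3. Exponents greater than 2/3

Let $X$ be non-superreflexive, so that some nonreflexive space is finitely representable in $X$. By the theorem of Brunel and Sucheston (see [6] and [18, Lemma 2.2 and Theorem 2.3]), a space $E$ with a basis $(e_j)$ of the following kind is finitely representable in $X$. The norm of $\sum a_je_j$ is unchanged when the coefficients are spread out in the same order. It does not increase when two consecutive coefficients are replaced by their sum.

For a finitely supported sequence $x$, with $x(0)=0$, put
$$|x|_E=\Big\|\sum_{j\ge1}(x(j)-x(j-1))e_j\Big\|.$$
Repeating terms of $x$ preserves this norm, and deleting terms does not increase it. Let $\Lambda_n$ be the norm of $(1,0,1,0,\dots,1,0)$, with $n$ ones.

**Lemma 3.1.** *For every $n\ge1$ and all $s_1<t_1<\dots<s_j<t_j$,*
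$$|x|_E\le\Big(2\|x\|_\infty+\frac{\operatorname{Var}x}{n}\Big)\Lambda_n,\qquad
\Big|\sum_{i\le j}(x(t_i)-x(s_i))\Big|\le\frac{4(n+j)}{\Lambda_n}|x|_E .$$

**Proof.** The indicator of a set with $l$ components has norm $\Lambda_l\le(1+l/n)\Lambda_n$. Integrating over the level sets of $x$ gives the first inequality.

For the second, suppose first that $j\le n$, and put $d_i=x(t_i)-x(s_i)$. The sequence $(0,d_1,0,d_2,\dots)$ is the difference of $(x(s_1),x(t_1),x(s_2),x(t_2),\dots)$ and $(x(s_1),x(s_1),x(s_2),x(s_2),\dots)$. Its norm is therefore at most $2|x|_E$. The average of its shifts by $0,2,\dots,4n-2$ places has $n$ entries equal to $\sum d_i/(2n)$, separated by zeros. Hence $|\sum d_i|\Lambda_n\le4n|x|_E$. In general, split the sum into $\lceil j/n\rceil$ groups. □

**Proposition 3.2.** *If a non-superreflexive space $X$ has property $R(C,\alpha)$, then $\alpha\le2/3$.*

**Proof.** Fix $\tau=10^{-4}$ and the corresponding $C'$ of Lemma 2.2. Let $m$ be a positive multiple of 8, and put $k=m^3/16$.

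*Step 1: random functions on a tree.* Let $\Gamma$ be the free product of three groups of order two, with identity $o$. The letter $i$ will range over its three generators. The edges $\{v,vi\}$ form a 3-regular tree. Put $B=B(o,k)$.

Let $\eta$ be the homeomorphism of $\mathbb R$ which, for each integer $l$, fixes $l/m$ and sends $(l+\frac14)/m$ to $(l+\frac34)/m$, and which is affine between these points. Then $\eta^{-1}(y)=-\eta(-y)$. Put $\eta_\theta(y)=\theta+\eta(y-\theta)$.

Label the edges independently as follows. An edge is *active* with probability $1/m$. An active edge receives a uniform orientation and an independent uniform $\theta\in[0,1/m)$. Define homeomorphisms $F_v$ by $F_o=\mathrm{id}$, by $F_w=F_v$ across inactive edges, and by $F_w=\eta_\theta\circ F_v$ across an active edge oriented from $v$ to $w$.

Across one edge, the displacement of a point $y$ has a symmetric law independent of $y$. It is at most $1/(2m)$ in absolute value. Put $c_v=\cos2\pi F_v$. Each step away from $o$ thus multiplies the conditional expectation of $c_v(s)$ by a fixed number $\lambda$, with
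$$1-5m^{-3}\le\lambda\le1 .$$

For an active edge oriented from $v$ to $w$, consider the $mk/8$ points $y\in\theta+\frac1m\mathbb Z$ lying in $\bigcup_{l=0}^{k-1}[l+\frac18,l+\frac14)$. Define a functional on real functions by
$$h_{v,w}(x)=\sum_y\Big[x\big(F_v^{-1}(y+\tfrac1{4m})\big)-x\big(F_v^{-1}(y)\big)\Big],\qquad h_{w,v}=-h_{v,w}.$$
For inactive edges put $h_{v,w}=0$. Always $|h_{v,w}(x)|\le\operatorname{Var}x$.

The slope of $\cos2\pi y$ on $[\frac18,\frac38]$ is at most $-4$. Hence $h_{v,w}(c_v-c_w)\ge k/4$ on active edges. Reversing an edge preserves the law of its label, and so
$$\beta:=\mathbb E\,h_{o,i}(c_o)=-\mathbb E\,h_{o,i}(c_i)\ge\frac{k}{8m}.$$
Let $\varphi=\sum_ih_{o,i}$. Then $\mathbb E\varphi(c_o)=3\beta$. If $v$ is at distance $t\in[1,k]$ from $o$, exactly one of the three edges at $o$ leads towards $v$. Therefore
$$\mathbb E\varphi(c_v)=(2\lambda^t-\lambda^{t-1})\beta\ge\big(1-5(k+1)m^{-3}\big)\beta\ge\beta/2 .$$

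By sampling $\cos2\pi y$, choose a right continuous step function $f$ within $1/(24m)$ of it on $[-k,2k)$ and zero elsewhere. We have $|f|\le1$ and $\operatorname{Var}f\le14k$. Put $f_v=f\circ F_v$. For $v\in B$, the mapping $F_v$ sends every point evaluated by $\varphi$ into $[-k,2k)$. The expected number of evaluations is $3k/4$. Thus
$$\mathbb E\varphi(f_v)\ge\frac{k}{32m},\qquad v\in B. \tag{3}$$

*Step 2: independent copies.* Perform this construction independently on each line of $\mathbb L=\{1,\dots,N\}\times\mathbb R$, ordered lexicographically. From now on, $f_v$ is the resulting function on $\mathbb L$, and $h_{v,w}$ and $\varphi$ are the sums of the functionals on the $N$ lines. We give a step function on $\mathbb L$ the norm $|\cdot|_E$ of its sequence of successive values. Put $n=Nk$.

For an integer $M$, let $S$ be the finite set of right continuous step functions on $\mathbb L$ with values in $f(\mathbb R)$ which, on every line, have compact support, jumps only in $\{1,\dots,M\}$, and variation at most $14k$. By Lemma 3.1, their norms are at most $16\Lambda_n$.

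Make $S^B$ a graph by joining $x$ to $x'$ if, for some $i$, we have $x'_w=x_{iw}$ whenever $w,iw\in B$. If $x'$ is within distance $k$ of $x$, then $x'_o$ is one of the entries of $x$. Embed $\operatorname{span}S$ into $X$ with distortion at most 2, rescale, and apply Lemma 2.2 to $p(x)=x_o$. We obtain
$$u(x)\in(1-\tau)\operatorname{conv}\{x_w:w\in B\}+\tau\operatorname{conv}S, \tag{4}$$
$$|u(x)-u(x')|_E\le32C'\Lambda_nk^{-\alpha/2}\quad\text{for adjacent }x,x'. \tag{5}$$

*Step 3: Ramsey's theorem.* The configuration seen from $v$ is
$$\omega^v=\big((f_{vw})_{w\in B},\,(h_{v,vi})_i\big).$$
Its *sites* are the jumps of its functions and the points evaluated by its functionals. Their number is bounded by some $n_0$ depending only on $m$ and $N$. Two configurations have the same *type* if they differ by increasing homeomorphisms of the $N$ lines. There are finitely many types. The law of the type of $\omega^v$ is independent of $v$, because the law of the labels is invariant under $\Gamma$.

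A *placement* of a configuration $(x,(h_i))$ is a strictly increasing mapping $\iota$ from its sites into $\{1,\dots,M\}$. Moving each site $(j,s)$ to $(j,\iota(j,s))$ gives $\iota x\in S^B$ and functionals $\iota h_i$. The number $(\iota h_i)(u(\iota x))$ depends only on $i$, the type and the range of $\iota$. Its absolute value is at most $14n$, whatever $M$ is.

Take $M$ large. By the finite Ramsey theorem, there is a set $H\subseteq\{1,\dots,M\}$ with $2n_0$ elements such that, for each type and each $i$, these numbers differ by at most 1 among placements into $H$. Let $\Psi_i(\omega)$ be the value for the placement onto an initial segment of $H$.

Place the union of the sites of $\omega^o$ and $\omega^i$ in $H$. The resulting elements of $S^B$ are adjacent or equal, and $h_{i,o}=-h_{o,i}$. Let $\nu$ be the number of increments in $h_{o,i}$, so that $\mathbb E\nu\le n$. Apply Lemma 3.1 separately to the increments of each sign. With (5), this gives
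$$\Psi_i(\omega^o)+\Psi_i(\omega^i)\le2+128C'(2n+\nu)k^{-\alpha/2}.$$
The two terms on the left have the same law. Hence
$$\mathbb E\sum_i\Psi_i(\omega^o)\le3+576\,C'Nk^{1-\alpha/2}. \tag{6}$$

On the other hand, the expected number of active edges at $o$, counted over all lines, is $3N/m$. By (4),
$$\mathbb E\sum_i\Psi_i(\omega^o)\ge(1-\tau)\,\mathbb E\min_{v\in B}\varphi(f_v)-\frac{42\tau Nk}{m}.$$
Divide by $Nk$ and let $N\to\infty$. By (3) and the law of large numbers, the lower limit of the right side is at least $1/(40m)$. Comparison with (6) yields
$$\frac1{40m}\le576\,C'(m^3/16)^{-\alpha/2}.$$
Since $m$ is arbitrarily large, $\alpha\le2/3$. □

**Theorem 3.3.** *Every non-superreflexive Banach space contains a bounded closed convex set which is not an $\alpha$-Hölder retract for any $\alpha>2/3$.*

**Proof.** Put $\alpha_n=\frac23+\frac1{3n}$. Suppose that finite dimensional subspaces $F_1,\dots,F_{n-1}$ have been chosen. Take a closed subspace $X_n$ of finite codimension such that $\|y\|\le(1+2^{-n})\|y+x\|$ for $y\in F_1+\dots+F_{n-1}$ and $x\in X_n$.

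The space $X_n$ is not superreflexive. Proposition 3.2 gives a finite dimensional $F_n\subseteq X_n$ and a polytope $0\in K_n\subseteq B_{F_n}$ witnessing the failure of $R(n,\alpha_n)$. The coordinate projections $Q_n$ of $\overline{\operatorname{span}}\bigcup F_j$ onto $F_n$ have norm at most 6. They map $K=\overline{\operatorname{conv}}\bigcup K_j$ onto $K_n$.

Suppose that a retraction $r$ onto $K$ satisfies (1) with $\alpha>2/3$. For large $n$, the mapping $Q_nr$ retracts $B_{F_n}$ onto $K_n$ with exponent $\alpha_n$ and constant $12C\le n$. This is a contradiction. □

## 4. Harmonic extensions of monotone functions

A *network* consists of a finite set $V$, a nonempty *boundary* $V_0\subseteq V$, and symmetric weights $\pi_{xy}>0$ for $x\ne y$. Sums over $x,y$ run over ordered pairs of distinct points. The associated random walk has transition probabilities $p_{xy}=\pi_{xy}/\sum_z\pi_{xz}$.

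The *harmonic extension* $U_x$ of a vector valued function on $V_0$ is its expected value at the first boundary point visited from $x$. It is a convex combination of the boundary values, and $\sum_y\pi_{xy}(U_x-U_y)=0$ for $x\notin V_0$.

An *excursion* is a path $\gamma=(x_0,\dots,x_l)$, $l\ge1$, which meets $V_0$ exactly at its ends $\gamma^-$ and $\gamma^+$. Its weight $\pi_\gamma=\pi_{x_0x_1}p_{x_1x_2}\cdots p_{x_{l-1}x_l}$ is invariant under reversal. For a harmonic extension $U$ and arbitrary linear functionals $\psi_x$, we have Green's identity
$$\sum_{x,y}\pi_{xy}\langle\psi_x-\psi_y,U_x-U_y\rangle=\sum_\gamma\pi_\gamma\langle\psi_{\gamma^-}-\psi_{\gamma^+},U_{\gamma^-}-U_{\gamma^+}\rangle. \tag{7}$$
Indeed, both sides equal $2\sum_{x\in V_0}\langle\psi_x,\sum_y\pi_{xy}(U_x-U_y)\rangle$.

Consider pairs $(f,\Theta)$ of Lipschitz functions on an interval $[0,d]$, with $\Theta$ nondecreasing. Define
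$$\mathcal D\big((f,\Theta),(\tilde f,\tilde\Theta)\big)=\int(f-\tilde f)^2\,d(\Theta+\tilde\Theta).$$
For nondecreasing $F,\tilde F$, abbreviate $\mathcal D((F,F),(\tilde F,\tilde F))$ to $\mathcal D(F,\tilde F)$. This is the Cramér–von Mises discrepancy.

**Lemma 4.1.** *If $U_x=(f_x,\Theta_x)$ is a harmonic extension, then*
$$\sum_{x,y}\pi_{xy}\mathcal D(U_x,U_y)=\sum_\gamma\pi_\gamma\mathcal D(U_{\gamma^-},U_{\gamma^+}).$$

**Proof.** Put $\psi_x(f,\Theta)=\int2f_xf\,d\Theta_x-\int f_x^2\,d\Theta$. Expansion gives $\langle\psi_x-\psi_y,U_x-U_y\rangle=\mathcal D(U_x,U_y)$. Now apply (7). □

Equip $\Omega=[-1,\infty)\times(0,\infty)$ with Lebesgue measure. A *rearrangement* is a measure preserving Borel bijection of $\Omega$. A *field* is a Borel mapping $F:\Omega\to C[0,d]$ which vanishes off a set of finite measure, and whose values are nondecreasing $[0,1]$-valued functions with a common Lipschitz constant.

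**Lemma 4.2.** *Let $F_x$, $x\in V$, be fields, and let $S_{xy}=S_{yx}^{-1}$ be rearrangements. For a path $\gamma$, put $S_\gamma=S_{x_{l-1}x_l}\circ\dots\circ S_{x_0x_1}$. Then*
$$\sum_\gamma\pi_\gamma\int_\Omega\mathcal D(F_{\gamma^-},F_{\gamma^+}\circ S_\gamma)\le8\sum_{x,y}\pi_{xy}\int_\Omega\|F_x-F_y\circ S_{xy}\|_\infty^2 .$$

**Proof.** Extend every function to $[-1,d+1]$, affinely on the two added intervals, with value 0 at $-1$ and value 1 at $d+1$. This preserves uniform distances and does not decrease $\mathcal D$.

Let $u,\tilde u,a,\tilde a$ be four functions of this kind. Put $\zeta=u-\tilde u$, $\bar u=(u+\tilde u)/2$ and $\bar a=(a+\tilde a)/2$. Since $\zeta$ vanishes at both ends, integration by parts gives
$$\begin{aligned}\int\zeta\,[(u-a)\,du-(\tilde u-\tilde a)\,d\tilde u]&=\frac12\int\zeta^2\,d(\bar u+\bar a)-\int\zeta(a-\tilde a)\,d\bar u\\&\ge\frac18\mathcal D(u,\tilde u)-\|a-\tilde a\|_\infty^2 .\end{aligned} \tag{8}$$
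The inequality uses $d\bar a\ge0$ and the fact that $d\bar u$ is a probability measure. In the same way,
$$4\int\zeta\,(u\,du-\tilde u\,d\tilde u)=\mathcal D(u,\tilde u). \tag{9}$$

Let $U_x$ be the expectation of $F_{\gamma^+}\circ S_\gamma$, where $\gamma$ is the walk from $x$ stopped on $V_0$. Then $U_x=F_x$ on $V_0$, and $\sum_y\pi_{xy}(U_x-U_y\circ S_{xy})=0$ elsewhere.

Let the $\psi_x$ be bounded measure valued functions on $\Omega$. Identity (7) remains valid when the pairings are integrated over $\Omega$ and the terms at $y$ and $\gamma^+$ are composed with $S_{xy}$ and $S_\gamma$. Its proof is unchanged, because these mappings preserve measure and are inverted under reversal. All integrals converge, since $U_x$ differs from the extension of the zero function by an integrable function.

Take first $\psi_x=(U_x-F_x)\,dU_x$, which vanishes on $V_0$. By (7) and (8),
$$\sum_{x,y}\pi_{xy}\int_\Omega\mathcal D(U_x,U_y\circ S_{xy})\le8\sum_{x,y}\pi_{xy}\int_\Omega\|F_x-F_y\circ S_{xy}\|_\infty^2 .$$
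Next take $\psi_x=4U_x\,dU_x$. By (7) and (9), the left side equals the sum over excursions. □

## 5. Exponents smaller than 2/3

In this section, $\lesssim$ denotes an inequality up to an absolute constant. For a function $a$ and an interval $I=[s,t]$, write $a(I)=a(t)-a(s)$. For a Lipschitz function $a$, put
$$T_c(a)=\sup\sum_i(|a(I_i)|-c)_+,\qquad \Phi(a)=\int_0^\infty T_c(a)\,c\,dc,$$
where the supremum runs over finite families of nonoverlapping intervals. The quantity $T_c$ is the truncated variation (see [14]). Note that $T_0=\operatorname{Var}$ and $T_{c+c'}(a+b)\le T_c(a)+T_{c'}(b)$. Subtracting from $a$ its truncation at the levels $\pm c/2$ shows that $T_c(a)\le\int1_{\{|a|>c/2\}}|da|$. Consequently,
$$\Phi(a)\le2\int a^2\,|da|. \tag{10}$$

Let $\mathcal A$ consist of the continuous, compactly supported functions on $[0,\infty)$ which vanish at 0 and are affine between consecutive integers. The function $\Phi$ is even, convex and homogeneous of degree 3, and $\|a\|_\infty^3\le6\Phi(a)$ on $\mathcal A$. Hence $\|a\|=\Phi(a)^{1/3}$ is a norm on $\mathcal A$. Let $Y$ be the completion of
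$$\{a\in\mathcal A:\ a(j^2)=0\text{ for all integers }j\}.$$

**Lemma 5.1.** *The space $Y$ is separable and reflexive, but not superreflexive.*

**Proof.** Let $a^{(j)}$ be the part of $a$ on $[j^2,(j+1)^2]$. An increment of $a$ is a sum of at most two increments of these parts. Therefore $T_{2c}(a)\le\sum_jT_c(a^{(j)})\le T_c(a)$. It follows that $Y$ is isomorphic to an $\ell_3$-sum of finite dimensional spaces.

For $i\le2j$, let $x_i$ equal 1 at $j^2+1,\dots,j^2+i$ and 0 at the other integers. These vectors are uniformly bounded by (10). Together with the evaluations at $j^2+l$, they satisfy James's criterion. □

We shall split an element of $\mathcal A$ into scales and encode each scale by fields. Fix an integer $d$, and let $\mathcal A_d$ consist of the elements of $\mathcal A$ supported in $[0,d]$. All functions are now considered on this interval.

For $a\in\mathcal A_d$ and $c>0$, let $z$ be the output of the *play operator* (see [11]). It starts at $z(0)=0$. For $s\in[l,l+1]$, it equals $\max\{z(l),a(s)-c\}$ if $a$ increases there, and $\min\{z(l),a(s)+c\}$ otherwise. Thus $e=a-z$ takes values in $[-c,c]$. The function $z$ increases only where $e=c$, and decreases only where $e=-c$. Put
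$$\mu_c(s)=\mu_c^a(s)=\operatorname{Var}_{[0,s]}z .$$

**Lemma 5.2.** *For each $a\in\mathcal A_d$ and $c>0$, there are a step function $\sigma$ with values $\pm1$ and a nondecreasing $q:[0,d]\to[0,d]$ such that:*

(i) *$|a(I)|\le2c+\mu_c(I)$ for every interval $I$, and $\mu_c(d)\le T_c(a)$;*

(ii) *if $\sigma$ changes sign $k$ times in the interior of $I$, then $\mu_c(I)+kc\le\mu_{c/2}(I)+3c$;*

(iii) *for $s<t$, every sign change in $(q(s),q(t))$ lies in $(s,t)$;*

(iv) *$\mu_c^b(s)\ge\mu_c^a(s)+\int_0^{q(s)}\sigma\,d(b-a)$ for all $b\in\mathcal A_d$ and all $s$.*

**Proof.** Let $W=\{|e|=c\}$. Let $q(s)$ be the last point of $W\cap[0,s]$, or 0 if there is none. Let $\sigma(s)$ be the sign of $e$ at the first point of $W\cap[s,d]$. Continue $\sigma$ as a constant after the last point of $W$, and put $\sigma=1$ if $W$ is empty.

Then $\sigma\,dz=d\mu_c$ and $\mu_c(q(s))=\mu_c(s)$. A sign change occurs only at a point of $W$, where the preceding sign is that of $e$. This gives (iii).

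Suppose that $q=q(s)>0$ and that there are $k$ sign changes in $(0,q)$. Then $\int_0^q\sigma\,de=(2k+1)c$. This is the largest possible value of the integral for a $[-c,c]$-valued function starting at 0. Hence
$$\mu_c^b(s)\ge\int_0^q\sigma\,db-(2k+1)c,$$
with equality for $b=a$. This proves (iv) and the second part of (i), both of which are trivial when $q=0$. The first part of (i) follows from $|e|\le c$.

For (ii), let $e'$ correspond to $c/2$. Then
$$\mu_{c/2}(I)\ge\mu_c(I)+\int_I\sigma\,de-\int_I\sigma\,de'\ge\mu_c(I)+(2k-2)c-(k+1)c .\qquad\square$$

From now on, $\|a\|\le1$. For $n\ge0$, put $c_n=2^{-n}$ and
$$\Theta_n=\sum_{j\ge0}8^{-j}\mu_{c_{n+j}},\qquad a_n(s)=\max_t\big(a(t)-2|\Theta_n(t)-\Theta_n(s)|\big).$$
By (i), we have $0\le a_n-a\le2c_n$, and every maximizer $t$ satisfies $|\Theta_n(t)-\Theta_n(s)|\le2c_n$. Also $|da_n|\le2\,d\Theta_n$. The definition and (ii) give
$$\Theta_{n+1}(I)\le8\Theta_n(I),\qquad\Theta_n(I)\le2\Theta_{n+1}(I)+3c_n. \tag{11}$$
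Set $f_0=a_1$ and $f_n=a_{n+1}-a_n$ for $n\ge1$. Then
$$a=\sum_nf_n,\qquad|f_n|\le3c_n,\qquad|df_n|\le18\,d\Theta_n,\qquad\sum_nc_n^2\Theta_n(d)\lesssim1. \tag{12}$$
The last estimate holds because its left side is at most $2\sum_nc_n^2T_{c_n}(a)\lesssim\Phi(a)$. Superscripts will show the dependence on $a$.

For $M\ge1$, let $V_M(v)$ be the supremum of $\sum|v(I_i)|^2$ over at most $M$ nonoverlapping intervals. Splitting such families shows that $V_{M+M'}\lesssim V_M+V_{M'}$. Define
$$M_n(a)=1+\frac{\Theta_n^a(d)}{c_n},\qquad G_n(a,v)=\sum_{j\ge0}4^{-j}V_{M_{n+j}(a)}(v).$$
We claim that
$$\sum_nc_nG_n(a,v)\lesssim\|v\|^2,\qquad v\in\mathcal A_d. \tag{13}$$
By homogeneity we may take $\|v\|=1$. The inequality $x^2\le2c^2+4\int_c^\infty(|x|-t)_+\,dt$ gives $V_M(v)\le2Mc^2+4\int_c^\infty T_t(v)\,dt$. Therefore, by (12),
$$\sum_nc_nG_n\le2\sum_nc_nV_{M_n}(v)\le4\sum_nc_n^3M_n+16\Phi(v)\lesssim1 .$$

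Divide $[0,d]$ into consecutive *$n$-cells* $I_k=[s_k,s_{k+1}]$, $0\le k<N$, where $N\le M_n(a)$. Each has $\Theta_n^a(I_k)=c_n$, except that the last increment may be smaller. Put
$$E_n(\phi)=\sum_k(\operatorname{osc}_{I_k}\phi)^2 .$$
By (11), each $n$-cell meets a bounded number of $(n+1)$-cells, and conversely.

**Lemma 5.3.** *Let $a$ and $b=a+v$ belong to the unit ball of $\mathcal A_d$, and suppose that $\operatorname{Var}v\le c_n/100$. Then $\|\Theta_n^b-\Theta_n^a\|_\infty\le c_n/50$ and, for the $n$-cells of $a$,*
$$E_n(\Theta_n^b-\Theta_n^a)+\sum_k\sup_{I_k}|f_n^b-f_n^a|^2\lesssim\int_0^1G_n(a+tv,v)\,dt .$$

**Proof.** By Lemma 5.2(iv), the function $t\mapsto\mu_c^{a+tv}(s)$ is convex. It has the subgradient $\int_0^{q(s)}\sigma\,dv$, where $\sigma$ and $q$ belong to $a+tv$. Hence $\|\Theta_l^{a+tv}-\Theta_l^a\|_\infty\le2\operatorname{Var}v$ for all $l$ and all $t\in[0,1]$. In particular,
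$$\Theta_n^{a+tv}(I_k)\le2c_n,\qquad M_n(a)\le2M_n(a+tv).$$

Choose intervals $J_k=[r_k,r_k']\subseteq I_k$ realizing the oscillations of $\Theta_n^b-\Theta_n^a$. A convex function is the integral of its subgradients, so
$$(\Theta_n^b-\Theta_n^a)(J_k)=\int_0^1\sum_j8^{-j}\ell_{jk}(t)\,dt,\qquad\ell_{jk}(t)=\int_{q(r_k)}^{q(r_k')}\sigma\,dv .$$
Here $\sigma$ and $q$ belong to $a+tv$ and $c=c_{n+j}$.

Fix $t$, and cut the last integral at the sign changes of $\sigma$. Let $\nu_{jk}$ be the number of pieces. Let $R_{jk}$ be the sum of the squared increments of $v$ on them, so that $\ell_{jk}^2\le\nu_{jk}R_{jk}$. By Lemma 5.2(ii) and (iii),
$$\nu_{jk}\le4+\mu^{a+tv}_{c_{n+j+1}}(I_k)/c_{n+j}.$$
Consequently,
$$\sum_j16^{-j}\nu_{jk}\lesssim1+\Theta_n^{a+tv}(I_k)/c_n\lesssim1,\qquad\sum_k\nu_{jk}\lesssim M_n(a+tv)+M_{n+j+1}(a+tv).$$
For fixed $j$, the pieces arising from different $k$ do not overlap, since $q$ is nondecreasing. The Cauchy–Schwarz inequality now gives
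$$\sum_k\Big(\sum_j8^{-j}\ell_{jk}\Big)^2\lesssim\sum_j4^{-j}\sum_kR_{jk}\lesssim G_n(a+tv,v).$$
Integration in $t$ yields the required bound for $E_n(\Theta_n^b-\Theta_n^a)$. The quantity $E_n(v)\le V_{M_n(a)}(v)$ satisfies the same bound. Both arguments also apply at level $n+1$, and $G_{n+1}\le4G_n$.

Let $l\in\{n,n+1\}$. The maximizers defining $a_l(s)$ and $b_l(s)$ lie in the interval $J=\{s':|\Theta_l^a(s')-\Theta_l^a(s)|\le3c_l\}$. Thus
$$|b_l(s)-a_l(s)-v(s)|\le\operatorname{osc}_Jv+2\operatorname{osc}_J(\Theta_l^b-\Theta_l^a).$$
The interval $J$ contains $s$ and meets a bounded number of $l$-cells. Take the supremum over each $n$-cell, square, and sum. The preceding bounds control the result.

For $n\ge1$, the term $v(s)$ cancels in $f_n^b-f_n^a$, and the proof is complete. For $n=0$, it contributes at most $M_0(a)\|v\|_\infty^2\lesssim V_1(v)\le G_0(a+tv,v)$. □

The function $\Theta_n^b-\Theta_n^a$ can accumulate its oscillations over many cells. We remove this accumulation by looking through windows whose positions may be rearranged.

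Fix $n$, and put $\theta=\Theta_n^a/c_n$ and $\phi=f_n^a/c_n$. Let $\kappa(r)=\min\{r_+,1\}$ and $\beta(r)=(\min\{r,1-r\})_+$. For $(\tau,t)\in\Omega$, define
$$\begin{aligned}F_1^a(\tau,t)&=(1-t)_+\,\kappa(\theta-\tau),\\F_2^a(\tau,t)&=F_1^a(\tau,t)+\tfrac12(1-t)_+\,\beta(\theta-\tau),\\F_3^a(\tau,t)&=F_1^a(\tau,t)+\tfrac1{24}(1-t)_+\,\phi\,\beta(\theta-\tau).\end{aligned}$$
By (12), we have $|d(\phi\,\beta(\theta-\tau))|\le12\,d\kappa(\theta-\tau)$. Hence $dF_i^a\ge\frac12dF_1^a$ for $i=1,2,3$. Since $\beta\le\min\{\kappa,1-\kappa\}$, all three mappings are fields.

**Lemma 5.4.** *Let $a,b$ belong to the unit ball of $\mathcal A_d$, and put $v=b-a$.*

(i) *For every rearrangement $S$,*
$$\mathcal D\big((f_n^a,\Theta_n^a),(f_n^b,\Theta_n^b)\big)\lesssim c_n^3\sum_i\int_\Omega\mathcal D(F_i^a,F_i^b\circ S).$$

(ii) *For some rearrangement $S$,*
$$\sum_i\int_\Omega\|F_i^a-F_i^b\circ S\|_\infty^2\lesssim c_n^{-2}\int_0^1G_n(a+tv,v)\,dt .$$

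**Proof.** (i) Put $p=2(F_2^a-F_1^a)$ and $p'=2(F_2^b-F_1^b)\circ S$. Then
$$p\,|\phi^a-\phi^b|\le|p\phi^a-p'\phi^b|+3|p-p'|\lesssim\sum_i|F_i^a-F_i^b\circ S|.$$
Square this and integrate against $dF_1^a\le2\,dF_i^a$, and then over $\Omega$. Since $\int_0^1(1-t)^3dt\int\beta^2=1/48$, the left side becomes $\frac1{48}\int(\phi^a-\phi^b)^2d\theta^a$. Interchanging $a$ and $b$, and replacing $S$ by $S^{-1}$, gives the same bound with $d\theta^b$. Add the two bounds and multiply by $c_n^3$.

(ii) Suppose first that $\operatorname{Var}v\le c_n/100$. For the $n$-cells of $a$, put
$$\varepsilon_k=\operatorname{osc}_{I_k}(\theta^b-\theta^a)+\sup_{I_k}|\phi^b-\phi^a|,$$
and put $\varepsilon_k=0$ for the other integers $k$. Let $\delta$ interpolate affinely the values $\delta(k)=(\theta^b-\theta^a)(s_k)$, $0\le k\le N$, and be constant on either side of $[0,N]$. Then $\delta(-1)=0$ and $|\delta|\le1/50$. On $(k,k+1)$ we have $|\delta'|\le\min\{\varepsilon_k,1/25\}$. With $\delta'$ understood as the right derivative,
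$$S(\tau,t)=\Big(\tau+\delta(\tau),\ \frac{t}{1+\delta'(\tau)}\Big)$$
is a rearrangement.

Let $\tau\in[k,k+1)$. The factors $(1-t)_+$ in $F_i^a$ and $F_i^b\circ S$ differ by at most $2\varepsilon_k$, and both vanish for $t\ge2$. If $|\theta^a(s)-\tau|\ge2$, the remaining factors agree at $s$. Otherwise $s$ lies in a cell $I_l$ with $|l-k|\le2$, and
$$|\theta^b(s)-\delta(\tau)-\theta^a(s)|+|\phi^b(s)-\phi^a(s)|\lesssim\sum_{|j-k|\le3}\varepsilon_j .$$
The left side of (ii) is therefore $\lesssim\sum_k\varepsilon_k^2$, and Lemma 5.3 applies.

In general, divide $[a,b]$ into $L$ equal segments which satisfy the smallness condition. The function $G_n$ is homogeneous of degree 2 in $v$. Hence the bound for the $j$-th segment is a constant multiple of
$$\frac{1}{Lc_n^2}\int_{(j-1)/L}^{j/L}G_n(a+tv,v)\,dt .$$
Compose the $L$ rearrangements. The triangle inequality in $L_2$ and the Cauchy–Schwarz inequality give (ii). □

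Put $\chi(\rho)=\rho^3/\log^2(8/\rho)$, with $\chi(0)=0$. This function is increasing and convex on $[0,2]$.

**Proposition 5.5.** *There is a constant $C_0$ with the following property. For every network and every family $(a_x)_{x\in V}$ in $B_Y$, the harmonic extension $(u_x)$ of its boundary values satisfies*
$$\sum_{x,y}\pi_{xy}\,\chi(\|u_x-u_y\|)\le C_0\sum_{x,y}\pi_{xy}\|a_x-a_y\|^2 .$$

**Proof.** By density, we may assume that all $a_x$ belong to one $\mathcal A_d$. Let $U_{n,x}=(f_{n,x},\Theta_{n,x})$ be the harmonic extension of the boundary values $(f_n^{a_x},\Theta_n^{a_x})$. The relations (12) are preserved by convex combinations. They therefore hold for these pairs, with $u_x$ in place of $a$.

For fixed $n$, choose a rearrangement by Lemma 5.4(ii) for each unordered pair of vertices, using its inverse in the opposite direction. Apply in turn Lemma 4.1, Lemma 5.4(i) with $S=S_\gamma$, Lemma 4.2 and Lemma 5.4(ii). We obtain
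$$\sum_{x,y}\pi_{xy}\mathcal D(U_{n,x},U_{n,y})\lesssim c_n\sum_{x,y}\pi_{xy}\int_0^1G_n\big(a_x+t(a_y-a_x),\,a_y-a_x\big)\,dt .$$
Put $\mathcal D_{xy}=\sum_n\mathcal D(U_{n,x},U_{n,y})$. By (13),
$$\sum_{x,y}\pi_{xy}\mathcal D_{xy}\lesssim\sum_{x,y}\pi_{xy}\|a_x-a_y\|^2 .$$

It remains to show that $\chi(\|u_x-u_y\|)\lesssim\mathcal D_{xy}$. Put $\zeta_n=f_{n,x}-f_{n,y}$ and $\zeta=\sum_n\zeta_n=u_x-u_y$. By (10) and (12),
$$\sum_n\Phi(\zeta_n)\le36\,\mathcal D_{xy},\qquad|\zeta_n|\le6c_n,\qquad\sum_nc_n^2\operatorname{Var}\zeta_n\lesssim1 .$$
Fix $c>0$ and an integer $J\ge1$. The sum of the $\zeta_n$ with $c_n\le c$ has oscillation at most $24c$. At most $J$ indices satisfy $c<c_n\le2^Jc$. Hence
$$T_{25c}(\zeta)\le\sum_nT_{c/J}(\zeta_n)+\sum_{c_n>2^Jc}\operatorname{Var}\zeta_n .$$
Integration against $c\,dc$ gives
$$\|\zeta\|^3\lesssim J^2\mathcal D_{xy}+4^{-J}.$$
If $\zeta\ne0$, some $J\lesssim\log(8/\|\zeta\|)$ allows the last term to be absorbed on the left. □

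**Theorem 5.6.** *There is a constant $C$ such that every closed convex set $K\subseteq B_Y$ admits a retraction $r:Y\to K$ with*
$$\|r(x)-r(y)\|\le C\Big(\|x-y\|\log\frac8{\|x-y\|}\Big)^{2/3}\qquad\text{for }0<\|x-y\|\le1 .$$
*In particular, every bounded closed convex subset of $Y$ is an $\alpha$-Hölder retract for every $\alpha<2/3$.*

**Proof.** Let $V\subseteq B_Y$ be finite, with at least two points and with $V_0=V\cap K$ nonempty. The mappings $r:V\to\operatorname{conv}V_0$ which fix $V_0$ form a compact convex set. Consider
$$\sum_{x,y}\pi_{xy}\big[\chi(\|r(x)-r(y)\|)-C_0\|x-y\|^2\big],$$
where the weights are symmetric, nonnegative and have sum 1. This expression is convex in $r$ and linear in $\pi$. By Proposition 5.5, its minimum over $r$ is nonpositive when all weights are positive. By continuity, the same holds for all $\pi$. The minimax theorem gives one mapping $r_V$ such that
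$$\chi(\|r_V(x)-r_V(y)\|)\le C_0\|x-y\|^2,\qquad x,y\in V. \tag{14}$$

The set $K$ is weakly compact by Lemma 5.1. Take pointwise weak limits along an ultrafilter refining the inclusion order on the sets $V$. This gives a retraction of $B_Y$ onto $K$, which satisfies (14) by the weak lower semicontinuity of the norm.

Write $t=\|x-y\|$ and $\rho=\|r(x)-r(y)\|$. Either $\rho\le t$, or (14) gives $\rho^3\le C_0t^2\log^2(8/t)$. In both cases $\rho\lesssim(t\log(8/t))^{2/3}$. Now compose with the radial retraction of $Y$ onto $B_Y$, which is 2-Lipschitz. The last assertion follows by scaling, since the range of $r$ is bounded. □

Theorems 3.3 and 5.6, together with Lemma 5.1, give the following conclusion.

**Corollary 5.7.** *Let $\alpha\in(0,1]$. The statement "a Banach space in which every bounded closed convex set is an $\alpha$-Hölder retract is superreflexive" is true for $\alpha>2/3$. It is false for $\alpha<2/3$, even among separable reflexive spaces.*

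We do not know whether the statement holds for $\alpha=2/3$.
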